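# On Convex Clustering Dendrograms

Claude

*Autonomous unpublished manuscript*

## Abstract

As its hyperparameter grows, convex clustering arranges a dataset into a dendrogram. Beyond dimension one, its solutions have been characterized one hyperparameter at a time, by conditions that are themselves optimization problems. We ask which datasets have a given dendrogram, and we answer with a formula. Every dendrogram occurs. Its datasets are parametrized, freely and uniquely, by their mean and the directions in which the prototypes collide. It follows that the datasets that are impossible to cluster are exactly the spatial ranks and their limits, up to translation and scaling. We also obtain an exact significance test for each fusion. Finally, we show that $n$ standard Gaussian samples in $\mathbb R^d$ are impossible to cluster with probability $\exp\big(-e^{-3/8}\,n\,(2/e)^{d/2}/\sqrt{\pi d}\big)+o(1)$ as $d\to\infty$, uniformly in $n$.

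**Keywords:** Convex clustering, dendrograms, spatial ranks, bounding balls, selective inference.

## 1 Introduction

Convex clustering (Pelckmans et al., 2005; Hocking et al., 2011; Lindsten et al., 2011) replaces the search over partitions by a convex problem. We study its unweighted form. For samples $x_1,\dots,x_n\in\mathbb R^d$, $n\ge2$, and a hyperparameter $\lambda\ge0$, the prototypes are
$$
\bar u(\lambda)=\arg\min_{u}\ \frac12\sum_{i=1}^n\|x_i-u_i\|^2+\lambda\sum_{i<j}\|u_i-u_j\|, \tag{1}
$$
where the norm is Euclidean. Samples with equal prototypes form a cluster. Clusters merge and never split as $\lambda$ increases (Chiquet et al., 2017). The complete output is therefore a dendrogram: a tree of clusters, with the value of $\lambda$ at which each one appears.

Nguyen and Mamitsuka (2021) looked at (1) in reverse. They fixed a solution at one $\lambda$ and described the datasets that produce it by a Fenchel conjugate inequality. They also found that equally spaced collinear samples are *impossible to cluster*: every $\lambda$ gives either $n$ clusters or one. These two observations lead to one question. *Which datasets have a given dendrogram?* The datasets that are impossible to cluster are those whose tree is a star.

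In dimension one, the path is piecewise linear with an explicit merging rule (Hocking et al., 2011; Radchenko and Mukherjee, 2017), and Bachoc et al. (2023) described the ordered datasets with a given partition by linear inequalities. In higher dimensions, prototypes move along curves. Chi and Steinerberger (2019) recover a prescribed tree by choosing weights in the penalty. For the unweighted problem, the closest result is due to Dunlap and Mourrat (2024). They showed that a partition is optimal at $\lambda$ exactly when each part alone fuses completely and the weighted means of the parts do not fuse at all. Both conditions refer to further instances of (1). They also proved that samples from two nearby balls pass abruptly from one cluster to at least three, and they expected the true number to be much larger.

In this paper, we solve these conditions along the whole path, in every dimension. We show that each dataset of distinct samples has a *unique representation*
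$$
x_i=c+\sum_{j\ne i}h_{ij}\,\hat e_{ij}.
$$
Here $h_{ij}$ is the value of $\lambda$ at which samples $i$ and $j$ fuse, and $\hat e_{ij}$ is the unit direction in which their prototypes collide. Conversely, the dendrogram and the directions at its different nodes can be *chosen independently*. From this we derive 1) all datasets that are impossible to cluster, 2) a sharp condition on distances that forces this outcome, 3) an exact test for each fusion and 4) the limiting law of the number of clusters after the first fusion of Gaussian samples. To our knowledge, these results are new for $d\ge2$.

Section 2 prepares the tools and Section 3 proves the representation. Section 4 gives the first three consequences and Section 5 the fourth. Section 6 contains examples.

## 2 Fusion Values and Directions

**Notations.** Let $[n]=\{1,\dots,n\}$. For nonempty $S\subseteq[n]$, let $c_S$ be the mean of $(x_i)_{i\in S}$. For $|S|\ge2$, let $D_S^2$ be the average of $\|x_i-x_j\|^2$ over the pairs $i<j$ in $S$. An array of vectors $(q_{ij})$ is antisymmetric if $q_{ij}=-q_{ji}$, so that $q_{ii}=0$.

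### 2.1 Fusion Values

The *fusion value* of $S$ is
$$
\tau(S)=\min\Big\{\max_{i,j\in S}\|q_{ij}\|\ :\ q\text{ antisymmetric},\ \ x_i-c_S=\sum_{j\in S}q_{ij}\ \ \forall i\in S\Big\}.
$$
It depends only on the samples in $S$. We use two known results.

**Fact A** (Chiquet et al., 2017; stated as Theorem 1 in Jiang et al., 2020). *If $S$ is a cluster at $\lambda$, then $\tau(S)\le\lambda$. If $\tau(S)\le\lambda$, then $S$ is contained in a cluster at $\lambda$.*

Thus the clusters at $\lambda$ are the maximal sets with $\tau\le\lambda$.

**Fact B** (bounding balls; Nguyen and Mamitsuka, 2021, Theorem 3). *Let $S$ be a cluster at $\lambda>0$ with prototype $m_S$. Then*
$$
c_S=m_S+\lambda\sum_{p\notin S}\frac{m_S-\bar u_p}{\|m_S-\bar u_p\|},\qquad \|x_i-c_S\|\le\lambda(|S|-1)\quad\forall i\in S .
$$
*Any other cluster $S'$ satisfies $\|c_S-c_{S'}\|>\lambda(|S|+|S'|)$.*

**Lemma 1.** *Let $m=|S|\ge2$.*

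1. *As a function of $(x_i)_{i\in S}$, $\tau(S)$ is a seminorm that vanishes on constant data. It is at most $\frac2m\max_{i\in S}\|x_i\|$.*
2. *For any vectors $(y_i)_{i\in S}$, with sums over pairs in $S$,*
$$
\frac1m\sum_{i<j}\langle x_i-x_j,\,y_i-y_j\rangle\le\tau(S)\sum_{i<j}\|y_i-y_j\|. \tag{2}
$$
3. *If $S$ is a cluster at $\lambda>0$ and $p\notin S$, then*
$$
\|x_p-c_S\|>\lambda(m+1)\ge(1+1/m)D_S. \tag{3}
$$

**Proof.** The constraints defining $\tau$ are linear in $(x,q)$, which gives the seminorm property. The upper bound comes from the choice $q_{ij}=(x_i-x_j)/m$, as in Jiang et al. (2020).

For an optimal $q$, the left side of (2) equals $\sum_i\langle x_i-c_S,y_i\rangle=\sum_{i<j}\langle q_{ij},y_i-y_j\rangle$. This proves (2).

Taking $y=x$ in (2) and applying Cauchy–Schwarz gives $D_S\le m\tau(S)\le m\lambda$. If $S'$ is the cluster of $p$, Fact B gives $\|x_p-c_S\|>\lambda(m+|S'|)-\lambda(|S'|-1)$. This proves (3). ∎

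### 2.2 Direction Arrays

For distinct points $y_1,\dots,y_k\in\mathbb R^d$, let $e(y)$ be the antisymmetric array with
$$e_{ab}(y)=\frac{y_a-y_b}{\|y_a-y_b\|}\qquad(a\ne b).$$
Let $\mathcal K_k$ be the closure of the set of these arrays. This compact space is known in topology as the Kontsevich compactification of the configuration space (Kontsevich, 1999; Sinha, 2006). We need only its definition. Note that $\mathcal K_2$ is the sphere $\mathbb S^{d-1}$, and that restricting $e\in\mathcal K_k$ to a subset $A$ of indices gives an element of $\mathcal K_{|A|}$.

Given weights $w_1,\dots,w_k>0$ and an antisymmetric $q$, put $R_a(q)=\sum_b w_bq_{ab}$. Antisymmetry gives, for any vectors $z_a$,
$$
\sum_a w_aR_a(q)=0,\qquad \sum_a w_a\langle R_a(q),z_a\rangle=\sum_{a<b}w_aw_b\langle q_{ab},z_a-z_b\rangle. \tag{4}
$$

**Observation.** A limit array need not come from distinct points. However, by zooming in on any subset of indices we find a nonconstant configuration that agrees with it.

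**Lemma 2.** *Let $e\in\mathcal K_k$ and $A\subseteq[k]$ with $|A|\ge2$. There are vectors $(z_a)_{a\in A}$, not all equal, such that for all $a,b\in A$ and $p\notin A$,*
$$
z_a-z_b=\|z_a-z_b\|\,e_{ab},\qquad \langle z_a-z_b,\ e_{ap}-e_{bp}\rangle\ge0. \tag{5}
$$

**Proof.** Take configurations $y^t$ with $e(y^t)\to e$, and fix $a_0\in A$. Translate and scale so that $y^t_{a_0}=0$ and $\max_{a\in A}\|y^t_a\|=1$. Along a subsequence, $(y_a^t)_{a\in A}$ converges to a nonconstant $z$.

Both statements in (5) hold for $y^t$ and $e(y^t)$. The second is the inequality $\langle v-v',\,v/\|v\|-v'/\|v'\|\rangle\ge0$ with $v=y^t_a-y^t_p$ and $v'=y^t_b-y^t_p$, which also underlies the gaps in Fact B. Both pass to the limit. ∎

**Lemma 3 (Uniqueness).** *Let $e\in\mathcal K_k$, and let $q$ be antisymmetric with all $\|q_{ab}\|\le1$. If $R(q)=R(e)$, then $q=e$. Consequently, for $k\ge2$, the vector $tR(e)$ determines both $t>0$ and $e\in\mathcal K_k$.*

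**Proof.** We use induction on $k$, the case $k=1$ being trivial. Take $z$ from Lemma 2 with $A=[k]$. By (4) and (5),
$$
\sum_{a<b}w_aw_b\langle q_{ab},z_a-z_b\rangle=\sum_{a<b}w_aw_b\|z_a-z_b\|.
$$
Hence $q_{ab}=e_{ab}$ whenever $z_a\ne z_b$. Let $B$ be a level set of $z$, so that $|B|<k$. Subtracting the terms just identified gives $\sum_{b\in B}w_bq_{ab}=\sum_{b\in B}w_be_{ab}$ for $a\in B$. By induction, $q=e$ on $B$ as well.

If $tR(e)=t'R(e')$ with $t'\le t$, then $(t'/t)e'=e$ by the first claim. Comparing norms gives $t'=t$, and so $e'=e$. ∎

The next lemma shows that no subfamily of the groups at a node can fuse early.

**Lemma 4 (No early fusion).** *Let $S_1,\dots,S_k\subseteq[n]$ be disjoint and nonempty, and let $w_a=|S_a|$. Suppose that $c_{S_a}=v+tR_a(e)$ for all $a$, where $v\in\mathbb R^d$, $t>0$ and $e\in\mathcal K_k$. Then every union $C$ of at least two of these sets has $\tau(C)\ge t$.*

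**Proof.** Write $C=\bigcup_{a\in A}S_a$, take $z$ from Lemma 2, and set $y_i=z_a$ for $i\in S_a$. The left side of (2) for $C$ is
$$
\frac1{|C|}\sum_{a<b\in A}w_aw_b\langle c_{S_a}-c_{S_b},z_a-z_b\rangle
=\frac t{|C|}\sum_{p=1}^k w_p\sum_{a<b\in A}w_aw_b\langle e_{ap}-e_{bp},z_a-z_b\rangle .
$$
The terms with $p\notin A$ are nonnegative by (5). For the others, put $R^A_a=\sum_{p\in A}w_pe_{ap}$. By (4) applied on $A$, and by (5), they sum to
$$
\frac t{|C|}\sum_{a<b\in A}w_aw_b\langle R^A_a-R^A_b,z_a-z_b\rangle
=t\sum_{a\in A}w_a\langle R_a^A,z_a\rangle
=t\sum_{a<b\in A}w_aw_b\|z_a-z_b\|.
$$
The last sum equals $\sum_{i<j\in C}\|y_i-y_j\|$, which is positive. So (2) gives $\tau(C)\ge t$. ∎

## 3 Datasets with the Same Dendrogram

**Notation.** A *tree* $T$ is a family of nonempty subsets of $[n]$, called nodes, that contains $[n]$ and all singletons, and in which any two nodes are nested or disjoint. A node $S$ with $|S|\ge2$ is *internal*. Its *children* $S_1,\dots,S_{k(S)}$ are the maximal nodes strictly inside it. At such a node, $R$ always uses the weights $w_a=|S_a|$.

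A *dendrogram* is a tree with heights $h:T\to[0,\infty)$ that vanish on singletons and increase strictly with inclusion. A dataset *has dendrogram* $(T,h)$ if, for every $\lambda\ge0$, its clusters are the maximal nodes of height at most $\lambda$. By Fact A, a dataset of distinct samples has exactly one dendrogram, and $h=\tau$ on its nodes.

Suppose that an array $e^S\in\mathcal K_{k(S)}$ is given at every internal node. For $i\ne j$, let $S$ be the smallest node containing both, with $i\in S_a$ and $j\in S_b$. We write $h_{ij}=h(S)$ and $\hat e_{ij}=e^S_{ab}$.

**Theorem 5 (Datasets of a dendrogram).** *Let $(T,h)$ be any dendrogram and let $d\ge1$.*

1. *If $x$ has dendrogram $(T,h)$, there are unique $c\in\mathbb R^d$ and $e^S\in\mathcal K_{k(S)}$ such that*
$$
x_i=c+\sum_{j\ne i}h_{ij}\,\hat e_{ij}\qquad\forall i. \tag{6}
$$
*Moreover, $\hat e_{ij}=\lim_{\lambda\uparrow h_{ij}}(\bar u_i-\bar u_j)/\|\bar u_i-\bar u_j\|$.*
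2. *For every choice of $c$ and of the arrays $e^S$, the dataset (6) has distinct samples and has dendrogram $(T,h)$.*
3. *The set of datasets with dendrogram $(T,h)$ is homeomorphic to $\mathbb R^d\times\prod_{S\text{ internal}}\mathcal K_{k(S)}$.*

One might expect side conditions that keep different branches apart, since the bounding balls must be disjoint at every $\lambda$. The theorem says that none are needed. Increasing heights already enforce all of them.

**Proof.** We first show that (6) is equivalent to $c=c_{[n]}$ together with the node equations
$$
c_{S_a}-c_S=h(S)\,R_a(e^S)\qquad\text{for all internal }S\text{ and all }a. \tag{7}
$$
Summing (7) over the nodes that contain $i$ gives (6). Conversely, assume (6) and average it over a node $S$. The terms with $j\in S$ cancel, and for $j\notin S$ the vector $h_{ij}\hat e_{ij}$ is the same for all $i\in S$. Hence
$$
c_S=c+\sum_{j\notin S}h_{ij}\hat e_{ij}\qquad\forall i\in S. \tag{8}
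$$
This gives $c=c_{[n]}$. Subtracting (8) for $S$ from (8) for $S_a$ gives (7).

**Part 1.** Fix an internal node $S$. For $\lambda$ slightly below $h(S)$, its children are clusters with distinct prototypes $m(\lambda)=(m_1,\dots,m_k)$. By Fact B,
$$
c_{S_a}=\lambda R_a\big(e(m(\lambda))\big)+\Big[m_a+\lambda\sum_{p\notin S}\frac{m_a-\bar u_p}{\|m_a-\bar u_p\|}\Big].
$$
The minimizer of (1) is unique and locally bounded in $\lambda$, hence continuous in $\lambda$. As $\lambda\uparrow h(S)$, all $m_a$ tend to the prototype of $S$, while each $\bar u_p$ with $p\notin S$ tends to a different point. So the bracket has a limit $v$ that does not depend on $a$.

Any limit point $e\in\mathcal K_k$ of $e(m(\lambda))$ therefore satisfies $c_{S_a}=v+h(S)R_a(e)$. Averaging with the weights $w_a$ and using (4) gives $v=c_S$, which proves (7). By Lemma 3, only one array satisfies (7). Since $\mathcal K_k$ is compact, $e(m(\lambda))$ converges to it.

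**Part 2.** Let $x$ be given by (6). By (8), $x_i-c_S=\sum_{j\in S\setminus\{i\}}h_{ij}\hat e_{ij}$ for each node $S$ and $i\in S$. Since $h_{ij}\le h(S)$ here,
$$
\tau(S)\le h(S)\qquad\text{for every node }S. \tag{9}
$$
Now let $C\subseteq[n]$ with $|C|\ge2$, and let $S$ be the smallest node containing $C$. We claim that
$$
\tau(C)\ge h(S). \tag{10}
$$
Otherwise, choose $\lambda<h(S)$ with $\lambda\ge\tau(C)$ and $\lambda\ge h(S_a)$ for all children $S_a$. Apply Fact A at $\lambda$ to the smaller dataset $(x_i)_{i\in S}$. The set $C$ lies in one of its clusters $C'\subseteq S$, and $\tau(C')\le\lambda$. By (9), each child also lies in one cluster, so $C'$ is a union of children. There are at least two of them, by the minimality of $S$. Lemma 4 and (7) give $\tau(C')\ge h(S)>\lambda$, a contradiction.

By (10), every pair has a positive fusion value, so the samples are distinct. Also by (10), every set with $\tau\le\lambda$ lies in a node of height at most $\lambda$. By (9), such nodes have $\tau\le\lambda$. The maximal sets with $\tau\le\lambda$ are thus the maximal nodes of height at most $\lambda$. By Fact A, these are the clusters.

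**Part 3.** For $c=0$, (6) is a continuous bijection from the compact space $\prod_S\mathcal K_{k(S)}$ onto the centered datasets with dendrogram $(T,h)$. It is therefore a homeomorphism. The mean supplies the factor $\mathbb R^d$. ∎

At a node with two children, (7) says only that $\|c_{S_1}-c_{S_2}\|=|S|\,h(S)$. This gives an exact link with agglomerative clustering.

**Corollary 6 (Binary trees).** *A binary tree $T$ is the tree of $x$ if and only if the numbers $\|c_{S_1}-c_{S_2}\|/|S|$, over its internal nodes, are positive and increase strictly with inclusion. These numbers are then the heights.*

A proposed binary tree can thus be verified in $O(nd)$ operations without solving (1). Agglomerative clustering with the linkage $\|c_A-c_B\|/(|A|+|B|)$ returns the convex clustering dendrogram whenever its merge values are positive and strictly increasing. The datasets with a given binary dendrogram form a copy of $\mathbb R^d\times(\mathbb S^{d-1})^{n-1}$.

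## 4 General Characteristics

From now on the samples are distinct. We call a dataset *inclusterable* if every $\lambda$ gives $n$ clusters or one. Equivalently, $[n]$ is its only internal node.

### 4.1 Which datasets are impossible to cluster?

The *spatial rank* of $y_i$ among distinct points $y_1,\dots,y_n$ is $\frac1n\sum_je_{ij}(y)$ (Möttönen and Oja, 1995). With unit weights, let
$$
Q=\{R(q):\ q\text{ antisymmetric},\ \|q_{ij}\|\le1\}\subset\mathbb R^{nd}.
$$
By Fact A, $Q$ is the set of datasets whose solution at $\lambda=1$ is $\bar u=0$. It is one of the convex sets of datasets with the same solution considered by Nguyen and Mamitsuka (2021).

**Theorem 7 (Inclusterable datasets).** *The following are equivalent.*

1. *The dataset $x$ is inclusterable.*
2. *After a translation and a positive scaling, $x$ is the list of spatial ranks of $n$ distinct points, or a limit of such lists.*
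3. *After a translation and a positive scaling, $x$ is an extreme point of $Q$.*

For $d=1$, spatial ranks are equally spaced, so the example of Nguyen and Mamitsuka is the only one. In any dimension, replacing the samples of a dataset by their spatial ranks makes it inclusterable.

**Proof.** Statements 1 and 2 are equivalent by Theorem 5 for the star tree. It remains to show that the extreme points of $Q$ form the set $R(\mathcal K_n)$.

Let $e\in\mathcal K_n$, and suppose that $R(e)$ is the midpoint of $R(q),R(q')\in Q$. Lemma 3 gives $(q+q')/2=e$. Unit vectors are extreme in the unit ball, so $q=q'=e$. Hence $R(e)$ is extreme.

Conversely, by (4), $R(e(y))$ maximizes $\langle\cdot,y\rangle$ over $Q$ whenever the $y_i$ are distinct. Such $y$ are dense, so the compact sets $Q$ and $R(\mathcal K_n)$ have the same support function. Thus $Q$ is the convex hull of $R(\mathcal K_n)$, and every extreme point lies in $R(\mathcal K_n)$. ∎

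### 4.2 Nearly Equidistant Samples

The next condition can be read directly from the pairwise distances.

**Theorem 8 (Distance ratio).** *Let $n\ge3$ and $\kappa_n=\frac32+\frac3{2(n-1)}+\frac1{(n-1)^2}$. If*
$$
\max_{i\ne j}\|x_i-x_j\|^2\le\kappa_n\min_{i\ne j}\|x_i-x_j\|^2,
$$
*then $x$ is inclusterable. For $d\ge n-1$, no larger constant has this property.*

**Proof.** **Sufficiency.** Suppose that $S$ is a cluster of size $2\le m\le n-1$, and let $p\notin S$. By (3),
$$
\frac1m\sum_{i\in S}\|x_p-x_i\|^2=\|x_p-c_S\|^2+\frac{m-1}{2m}D_S^2>\Big(\frac32+\frac3{2m}+\frac1{m^2}\Big)D_S^2\ge\kappa_nD_S^2 .
$$
This contradicts the hypothesis.

**Sharpness.** Let $m=n-1$, and let $S$ index the vertices of a regular simplex with unit edges, lying in a hyperplane. These satisfy $x_i-c_S=\frac1m\sum_{j\in S}e_{ij}(x)$. Place the last sample on the normal through $c_S$, at distance $t>n/m$. Then (7) holds with $h(S)=1/m<t/n=h([n])$, so $S$ is a cluster by Theorem 5. The ratio of squared distances is $t^2+\frac{m-1}{2m}$, which tends to $\kappa_n$ as $t\downarrow n/m$. ∎

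### 4.3 Is a fusion significant?

A classical test for equal means is invalid when the groups were found from the same data. Gao et al. (2024) correct this for agglomerative clustering by conditioning on the selection event and on all but a radial coordinate. Bachoc et al. (2023) treat convex clustering with the $\ell_1$ penalty, where the relevant events are polyhedra. For (1) they are not polyhedra. We use the conditioning of Gao et al., and Theorem 5 reduces the event to one explicit interval.

**Notation.** For an internal node $S$, let $h_-$ be the largest height of its children and $h_+$ the height of its parent, with $h_+=\infty$ at the root. Let $F$ be the distribution function of $\chi^2_{d(k(S)-1)}$. For a noise level $\sigma$, put
$$
B=\sigma^{-2}\sum_a|S_a|\,\|c_{S_a}-c_S\|^2,\qquad\beta=B/h(S)^2 .
$$

**Theorem 9 (Exact law of the heights).** *Let $x_i\sim N(\mu_i,\sigma^2I_d)$ be independent.*

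1. *Let $T$ be a tree of positive probability and $S$ an internal node. Suppose that the $\mu_i$ have the same average on every child of $S$. Conditionally on $x$ having tree $T$,*
$$
p_S=\frac{F(\beta h_+^2)-F(B)}{F(\beta h_+^2)-F(\beta h_-^2)}
$$
*is uniformly distributed on $(0,1)$.*
2. *Suppose that all $\mu_i$ are equal and that $T$ is binary. For internal $S$, let the variables $H_S\sim\sigma\chi_d/\sqrt{|S||S_1||S_2|}$ be independent. The probability that $x$ has tree $T$ is the probability that the $H_S$ increase with inclusion.*

**Proof.** For each internal node $N$, let $W_N\subset\mathbb R^{nd}$ consist of the vectors that vanish outside $N$, are constant on each child, and sum to zero. These spaces are mutually orthogonal, and $\dim W_N=d(k(N)-1)$. The orthogonal projection $P_Nx$ equals $c_{N_a}-c_N$ on the child $N_a$.

Regard $\Gamma_N=\{tR(e):t>0,\ e\in\mathcal K_{k(N)}\}$ as a cone in $W_N$. By Lemma 3, $t$ is a well-defined function $t_N$ on this cone, homogeneous of degree one. By Theorem 5 and (7), $x$ has tree $T$ if and only if
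$$
P_Nx\in\Gamma_N\text{ for all internal }N,\quad\text{and the numbers }t_N(P_Nx)\text{ increase strictly with inclusion.} \tag{11}
$$
These numbers are then the heights.

**Part 1.** The hypothesis says that $P_S\mu=0$. Hence $B=\|P_Sx\|^2/\sigma^2$ has distribution function $F$ and is independent of
$$Z=\big(P_Sx/\|P_Sx\|,\ x-P_Sx\big).$$
The variable $Z$ determines all the cone conditions in (11). When they hold, it also determines every height other than $h(S)$ and, by homogeneity, the ratio $\beta$. So (11) is the intersection of an event determined by $Z$ with the event $\beta h_-^2<B<\beta h_+^2$. Given $Z$ and the tree, $B$ has law $F$ truncated to this interval. Thus $p_S$ is uniform given $Z$ and the tree, and we average over $Z$.

**Part 2.** For a binary tree, $\Gamma_S=W_S\setminus\{0\}$ and $t_S(P_Sx)=\|c_{S_1}-c_{S_2}\|/|S|$. The vectors $c_{S_1}-c_{S_2}$ are independent centered Gaussians with covariance $\sigma^2\frac{|S|}{|S_1||S_2|}I_d$. The claim follows from (11). ∎

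## 5 Gaussian Samples Fuse Almost All at Once

We now determine how likely a Gaussian dataset is to be inclusterable, and how many clusters remain after the first fusion when it is not.

**Notation.** Let $\lambda_*=\min_{|C|\ge2}\tau(C)$ be the value at which the first fusion occurs, and let $K_*$ be the number of clusters at $\lambda_*$. No solution has a number of clusters strictly between $K_*$ and $n$. The dataset is inclusterable exactly when $K_*=1$. Put
$$
\theta=\frac{e^{-3/8}}{\sqrt{\pi d}}\;n\Big(\frac2e\Big)^{d/2},\qquad L=\sqrt{2d+\tfrac32}.
$$

**Theorem 10 (First fusion).** *Let $x_1,\dots,x_n$ be independent $N(0,I_d)$ samples, where $d\to\infty$ and $n=n(d)\ge2$ is arbitrary.*

1. *If $\theta\to\theta_0\in[0,\infty)$, then $K_*-1$ converges in law to a Poisson variable with mean $\theta_0$.*
2. *If $\theta\to\infty$, then $K_*/\theta\to1$ in probability.*

*In particular, $\mathbb P(x\text{ is inclusterable})=e^{-\theta}+o(1)$, uniformly in $n$.*

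The critical dimension is therefore $d\sim\frac{2}{1-\ln2}\ln n\approx6.52\ln n$. Above it, with probability tending to one, all $n$ samples fuse at exactly the same $\lambda$.

The idea is that typical Gaussian samples are very close to $L$ times the spatial ranks of an explicit configuration. The first cluster then has a bounding ball of radius almost exactly $L$, and only the samples outside this ball stay apart. The leading term $\sqrt{2d}$ agrees with the value found by Dunlap and Mourrat (2024) for high-dimensional spheres. The Poisson limit requires $L^2$ up to an additive $o(1)$, which the next lemma supplies.

**Lemma 11.** *Let $\Sigma=\{v\in\mathbb R^d:\ |\|v\|^2-d|\le d^{0.6}\}$ and $\phi(v)=v/\sqrt{2d+4-\|v\|^2}$. Let $V$ be a standard Gaussian vector conditioned to lie in $\Sigma$. Uniformly in $v\in\Sigma$,*
$$
\mathbb E\,\frac{\phi(v)-\phi(V)}{\|\phi(v)-\phi(V)\|}=\big(1+o(1/d)\big)\frac vL .
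$$

**Proof.** We use the standard bound
$$
\mathbb P(|\chi_d^2-d|>td)\le2e^{-dt^2/8},\qquad 0<t<1. \tag{12}
$$
It shows that $\Sigma$ misses Gaussian mass at most $2e^{-d^{0.2}/8}$. Hence $\zeta=\|V\|^2-d$ has $\mathbb E\zeta=o(1)$ and $\mathbb E\zeta^2=2d+o(1)$.

Let $s=\|\phi(v)\|$, $r=\|\phi(V)\|$ and $\xi=r^2-1$. Since $|\zeta|\le d^{0.6}$,
$$
\xi=\frac{2\zeta-4}{d+4-\zeta}=\frac{2\zeta-4}d+\frac{2\zeta^2}{d^2}+O(d^{-1.2}).
$$
Therefore $\xi=O(d^{-0.4})$, $\mathbb E\xi=o(1/d)$ and $\mathbb E\xi^2=8/d+o(1/d)$. Likewise $s^2=1+O(d^{-0.4})$.

Let $\gamma$ be the cosine of the angle between $v$ and $V$. It is symmetric and independent of $r$. It satisfies $\mathbb E\gamma^2=1/d$ and $\mathbb P(|\gamma|>d^{-0.4})\le2e^{-d^{0.2}/2}$.

By rotational symmetry, the expectation in the lemma is $(\mathbb Eg)\,v/\|v\|$, where
$$
g=\frac{s-r\gamma}{\sqrt{\rho+\omega}},\qquad\rho=1+s^2,\qquad\omega=\xi-2sr\gamma .
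$$
On the event $|\gamma|\le d^{-0.4}$,
$$
g=\frac{s-r\gamma}{\sqrt\rho}\Big(1-\frac\omega{2\rho}+\frac{3\omega^2}{8\rho^2}\Big)+O(d^{-1.2}).
$$
Both $g$ and this approximation are bounded, so the complementary event is negligible. Terms odd in $\gamma$ have mean zero, and the term containing $\gamma\omega^2$ is $O(d^{-1.2})$. Thus
$$
\mathbb Eg=\frac s{\sqrt\rho}\Big[1-\frac{\mathbb E\xi}{2\rho}-\frac{\mathbb E(r^2\gamma^2)}\rho+\frac{3\big(\mathbb E\xi^2+4s^2\,\mathbb E(r^2\gamma^2)\big)}{8\rho^2}\Big]+O(d^{-1.2}).
$$
The bracket equals $1-\frac1{2d}+\frac{9}{8d}+o(1/d)=1+\frac5{8d}+o(1/d)$. Finally,
$$
\frac s{\sqrt\rho}=\frac{\|v\|}{\sqrt{2d+4}},\qquad \frac{1+5/(8d)}{\sqrt{2d+4}}=\frac{1+O(d^{-2})}{L}.
$$
Combining these proves the lemma. ∎

**Proof of Theorem 10.** We write w.h.p. for "with probability tending to one".

Suppose first that $n\le e^{d/500}$, so that $\theta\to0$. By (12) with $t=1/5$ and a union bound, w.h.p. all squared distances lie in $[1.6d,\,2.4d]$. Theorem 8 then gives $K_*=1$, the case $n=2$ being trivial. We may therefore assume that $n>e^{d/500}$.

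**Part 1: the fusion value of the typical samples.** Let $G=\{i:x_i\in\Sigma\}$ and $N=|G|$. By (12) and Markov's inequality, w.h.p.
$$
n-N\le nd^{-3}. \tag{13}
$$
Given $G$, the samples in $G$ are independent copies of $V$. Put $y_i=\phi(x_i)$; these points are almost surely distinct. Given also $x_i$, the vectors $e_{ij}(y)$, $j\in G\setminus\{i\}$, are independent and identically distributed. By Hoeffding's inequality, a given coordinate of their average differs from its mean by more than $d^{-3}$ with probability at most $2e^{-(N-1)d^{-6}/2}$.

Since $N$ is at least exponential in $d$, a union bound over the $Nd$ choices and Lemma 11 give, w.h.p.,
$$
x_i=\frac LN\sum_{j\in G}e_{ij}(y)+\varepsilon_i\quad\forall i\in G,\qquad\max_i\|\varepsilon_i\|=o(L/d).
$$
By Theorem 5 for the star tree, the first term is a dataset with fusion value exactly $L/N$. Lemma 1(1) and (13) yield
$$
\lambda_*\le\tau(G)=\big(1+o(1/d)\big)\frac Ln\le\frac{2\sqrt d}n. \tag{14}
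$$

**Part 2: no small set fuses first.** A set of size $m$ with $\tau\le2\sqrt d/n$ has diameter at most $4\sqrt d\,m/n$, by the definition of $\tau$. The Gaussian density is at most $(2\pi)^{-d/2}$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. So any ball of radius $4\sqrt d\,m/n$ has Gaussian mass at most $t^d$, where $t=7m/n$.

For $2\le m\le n/14$ we have $t\le1/2$. The probability that such a set exists is then at most
$$
n\binom n{m-1}t^{d(m-1)}\le\frac{7m}t\big(14e\,t^{d-1}\big)^{m-1}\le7m\big(14e\cdot2^{2-d}\big)^{m-1}.
$$
The sum of these bounds over $m\ge2$ tends to zero. By (14), w.h.p. every nonsingleton cluster at $\lambda_*$ has more than $n/14$ samples.

**Part 3: the first cluster.** The data matrix has operator norm at most $\sqrt n+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). Also, $\mathbb E\|\sum_ix_i\|^2=nd$. Hence w.h.p.
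$$
\Big\|\sum_{i\in C}x_i\Big\|\le2\sqrt{n|C|}\quad\forall C\subseteq[n],\qquad\Big\|\sum_{i=1}^nx_i\Big\|\le d\sqrt n. \tag{15}
$$
We work on the intersection of the events above. Let $S$ be any nonsingleton cluster at $\lambda_*$, of size $m>n/14$. Then $\|c_S\|^2\le56$ by (15). Using (13),
$$
D_S^2\ge2\Big(\frac1m\sum_{i\in S}\|x_i\|^2-\|c_S\|^2\Big)\ge2\big((1-14d^{-3})(d-d^{0.6})-56\big)=(2-o(1))d.
$$
By (3), every $p\notin S$ has $\|x_p\|^2\ge(2-o(1))d$. Hence $G\subseteq S$. In particular, $S$ is the only nonsingleton cluster, and $K_*-1=n-m\le nd^{-3}$. Applying (15) to the complement of $S$ now gives $\|c_S\|=O(d^{-3/2})$.

Next we bound $\lambda_*$ from below. Let $q$ attain $\tau(S)\le\lambda_*$. For $i\in G$,
$$
x_i=c_S+\sum_{j\in G}q_{ij}+\sum_{j\in S\setminus G}q_{ij}.
$$
Applying Lemma 1(1) to these three terms gives $\tau(G)\le\lambda_*\big(1+2(m-N)/N\big)$. Together with (13) and (14), this shows that
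$$\lambda_*(m\pm1)=L+o(d^{-1/2}).$$
Samples in $S$ lie within $\lambda_*(m-1)$ of $c_S$ by Fact B. The others lie farther than $\lambda_*(m+1)$ from it by (3). Therefore
$$
i\in S\ \Rightarrow\ \|x_i\|^2\le L^2+o(1),\qquad i\notin S\ \Rightarrow\ \|x_i\|^2\ge L^2-o(1). \tag{16}
$$

**Part 4: counting the remaining samples.** Let $M_t$ be the number of samples with $\|x_i\|^2>L^2+t$. For each fixed $\eta\in(0,1)$, (16) gives $M_\eta\le K_*-1\le M_{-\eta}$ w.h.p.

Let $f$ be the density of $\chi^2_d$. Stirling's formula gives $f(2d)\sim(2/e)^{d/2}/(4\sqrt{\pi d})$. For $u\ge0$,
$$
\frac{f(2d+u)}{f(2d)}=\Big(1+\frac u{2d}\Big)^{d/2-1}e^{-u/2}.
$$
This ratio is at most $e^{-u/4}$ and converges to it. We integrate over $u>3/2+t$ by dominated convergence. For fixed $|t|<1$, this shows that $M_t$ is binomial with mean $(1+o(1))\,\theta e^{-t/4}$ and with success probability tending to zero.

If $\theta\to\theta_0$, then $M_t$ converges in law to a Poisson variable with mean $\theta_0e^{-t/4}$. If $\theta\to\infty$, then $M_t/\theta\to e^{-t/4}$ in probability. Letting $\eta\downarrow0$ proves both statements.

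Every sequence $n(d)$ has a subsequence along which $\theta$ converges in $[0,\infty]$. This gives the uniform formula for the probability. ∎

## 6 Examples

### 6.1 Building a dataset from its dendrogram

We construct four planar samples in which $\{1,2\}$ fuses first, and then $\{1,2\}$, $\{3\}$ and $\{4\}$ fuse together at $\lambda=5$. At the root, take the directions of the triangle $(0,0),(4,0),(0,3)$, with weights $2,1,1$. Formula (6) with $c=0$ gives
$$
x_1=(-5,-5)+v,\quad x_2=(-5,-5)-v,\quad x_3=(14,-3),\quad x_4=(-4,13).
$$
For every $v$ with $0<\|v\|<5$, there are four clusters for $\lambda<\|v\|$, three for $\|v\|\le\lambda<5$, and one for $\lambda\ge5$.

### 6.2 Three samples

By Corollary 6, $\{1,2\}$ is a cluster for some $\lambda$ exactly when $\|x_1-x_2\|/2<\|x_3-c_{\{1,2\}}\|/3$. So a triangle is inclusterable if and only if no median is longer than $3/2$ times the side that it bisects.

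By Theorem 9, three standard Gaussian samples are inclusterable with probability $1-3\,\mathbb P(U>3U')$, where $U$ and $U'$ are independent $\chi^2_d$ variables. This equals $0$ for $d=1$, $1/4$ for $d=2$ and $17/32$ for $d=4$.

## 7 Conclusions

We have described all datasets that share a dendrogram under unweighted convex clustering. The main findings are the following.

- Every dendrogram occurs, and its datasets are given by (6), with one free direction array at each internal node.
- Up to translation and scaling, the inclusterable datasets are the spatial ranks and their limits. They include every dataset whose squared distances differ by a factor of at most $3/2$.
- Inclusterable datasets are typical in high dimension. For Gaussian samples the threshold is $d\sim2\ln n/(1-\ln2)$, with a Poisson law in the critical window.

The representation also gives an exact test for each fusion when the noise level is known. We have not studied the power of this test, and conditioning on less than the whole tree may improve it. Our proofs rely on equal weights in the penalty, and it remains open which weighted penalties admit a similar representation.

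## References

F. Bachoc, C. Maugis-Rabusseau and P. Neuvial. Selective inference after convex clustering with $\ell_1$ penalization. arXiv:2309.01492, 2023.

E. C. Chi and S. Steinerberger. Recovering trees with convex clustering. *SIAM Journal on Mathematics of Data Science*, 1, 2019.

J. Chiquet, P. Gutierrez and G. Rigaill. Fast tree inference with weighted fusion penalties. *Journal of Computational and Graphical Statistics*, 26, 2017.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

A. Dunlap and J.-C. Mourrat. Sum-of-norms clustering does not separate nearby balls. *Journal of Machine Learning Research*, 25, 2024.

L. L. Gao, J. Bien and D. Witten. Selective inference for hierarchical clustering. *Journal of the American Statistical Association*, 119, 2024.

T. D. Hocking, A. Joulin, F. Bach and J.-P. Vert. Clusterpath: an algorithm for clustering using convex fusion penalties. In *ICML*, 2011.

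T. Jiang, S. Vavasis and C. W. Zhai. Recovery of a mixture of Gaussians by sum-of-norms clustering. *Journal of Machine Learning Research*, 21, 2020. arXiv:1902.07137.

M. Kontsevich. Operads and motives in deformation quantization. *Letters in Mathematical Physics*, 48, 1999.

F. Lindsten, H. Ohlsson and L. Ljung. Clustering using sum-of-norms regularization, with application to particle filter output computation. In *IEEE Statistical Signal Processing Workshop*, 2011.

J. Möttönen and H. Oja. Multivariate spatial sign and rank methods. *Journal of Nonparametric Statistics*, 5, 1995.

C. H. Nguyen and H. Mamitsuka. On convex clustering solutions. arXiv:2105.08348, 2021.

K. Pelckmans, J. De Brabanter, J. A. K. Suykens and B. De Moor. Convex clustering shrinkage. In *PASCAL Workshop on Statistics and Optimization of Clustering*, 2005.

P. Radchenko and G. Mukherjee. Convex clustering via $\ell_1$ fusion penalization. *Journal of the Royal Statistical Society, Series B*, 79, 2017.

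D. P. Sinha. Operads and knot spaces. *Journal of the American Mathematical Society*, 19, 2006.
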